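\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\T}{\textnormal{T}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\us}{{\boldsymbol{u}^{\star}}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\supp}{supp}

\title{Two row sums rule out spurious second-order stationary points in
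$\ell_1$-norm rank-one symmetric matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Guan and So, and of Josz and
Lai, that the function $\bu\mapsto\frac12\|\bu\bu^{\T}-\us\us^{\T}\|_1$ has no
second-order stationary point other than its global minimizers $\pm\us$. The
hard part of both earlier proofs is to find the stationary points, which is
done by a case analysis of sign patterns or of the roots and jumps of a step
function. We replace it by two row sums and one orthogonality relation. The
proof treats every $\us\in\R^n$ at once, with or without zero coordinates. It
gives both the full set of stationary points and the exact value
$-\|\us\|_1^2$ of the second subderivative from a spurious stationary point
towards either ground-truth.
\end{abstract}

\section{Introduction}
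Fitting a matrix by a product of low-rank factors is a nonconvex problem. With
the least-squares loss, the nonconvexity is often harmless, because every
stationary point that is not optimal has a direction of negative curvature;
see, e.g.,~\cite{GJZ}. When the data contain outliers, the entrywise
$\ell_1$-loss is a natural alternative. It is nonsmooth, and its landscape has
taken some effort to understand even in the basic model
\begin{equation}\label{eq:problem}
    \min\left\{f(\bu):=\frac12\sum_{i,j=1}^n|u_iu_j-u_i^\star u_j^\star|
    :\bu\in\R^n\right\},
\end{equation}
where $\us\in\R^n$ is given. The ground-truths $\pm\us$ are global minimizers,
and we call any other stationary point \emph{spurious}.

The main result of Guan and So~\cite{GS} is that every second-order stationary
point of $f$ is a ground-truth. In its full form, it says that the spurious
stationary points make up a central hyperplane section of a box, and that at
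each such point $\bu$ the second subderivative along $\pm\us-\bu$ equals
$-\|\us\|_1^2$; see~\cite[Theorems~3.1 and~3.8, Corollary~3.11]{GS}.

In this paper, we prove all three statements using nothing beyond the standard
formula for $\partial f$. Stationarity of $\bu$ provides a symmetric matrix
$\bZ$ of residual signs with $\bZ\bu=\bzero$, and the idea is to apply $\bZ$ to
the \emph{ground-truth}. The vector $-\bZ\us$ is orthogonal to $\bu$. If $\bu$
is spurious, one row sum shows that this vector has the signs of $\us$ on the
support of $\bu$. A second row sum shows that, off the hyperplane, $\bu$ or
$-\bu$ would have these signs too, which contradicts orthogonality. On the
hyperplane, the same sum puts $\bu$ in the box, where $f$ is a concave
quadratic.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim}
fixes the definitions. The whole proof is in Section~\ref{sec:main}.
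Section~\ref{sec:revisit} compares it with the earlier proofs, and
Section~\ref{sec:conclusion} concludes.

\subsection{Related works}\label{sec:related}
Two papers are closest to this one. The first is that of Guan and
So~\cite{GS}, from which we take the statements, the directions $\pm\us-\bu$,
and the sign matrix that certifies the easy inclusion in
Theorem~\ref{thm:stationary}. They find the stationary points through seven
cases, the last of which is left to the reader. They then compute the critical
cone and apply a second-order calculus rule.

The second is that of Josz and Lai~\cite{JL25}, which contains the simplest
complete proof known to us. It adapts their analysis of the rectangular
problem~\cite{JL22} and studies a monotone step function that has the ratios
$u_i/u_i^\star$ among its roots. It also avoids second-order calculus, by
showing that $f(\bu+t\bw)=(1-t^2)f(\bu)$ for spurious $\bu$, $\bw=\pm\us-\bu$,
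and small $t>0$. Our second-order step is a condensed form of that
computation, together with a lower bound that gives the exact value. Our
contribution lies in the first-order step.

The step function, and the quadratic expression for $f$ that we use on the
box, go back to Josz, Ouyang, Zhang, Lavaei, and
Sojoudi~\cite[Lemmas~3.1 and~3.2]{JOZLS}. That paper already asserts the
absence of spurious local minima, although its proof of this assertion is
reported in~\cite{JL25} to be invalid. Testing optimality conditions against
the ground-truth is a familiar device for smooth losses~\cite{GJZ}. Finally,
Fattahi and Sojoudi~\cite{FS} treat the problem under nonnegativity
constraints, and Cai, Lai, and Li~\cite{CLL} use the description of the
stationary points to analyze the subgradient method on~\eqref{eq:problem}. No
result of these papers is assumed below.

\section{Notation and preliminaries}\label{sec:prelim}
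\subsection{Notation}
Vectors and matrices are written in bold, $\|\cdot\|_1$ is the sum of the
absolute values of the entries, and $\supp(\bu):=\{i:u_i\ne0\}$. The
subdifferential of the absolute value is
\[
    \Sign(x):=\{p\in[-1,1]:px=|x|\},
\]
and we apply it to matrices entry by entry. It is monotone: if $p\in\Sign(x)$
and $q\in\Sign(y)$, then
\begin{equation}\label{eq:monotone}
    (p-q)(x-y)=(|x|-qx)+(|y|-py)\ge0.
\end{equation}

\subsection{Generalized derivatives}
We write $\partial$ for the limiting subdifferential. The only result we quote
is the chain rule~\cite[Theorem~10.6]{RW}, in the following form. If $g$ is a
finite convex function and $F$ is a $C^1$ map between Euclidean spaces, then
$g\circ F$ is subdifferentially regular and
$\partial(g\circ F)(\bx)=\nabla F(\bx)^{*}\,\partial g(F(\bx))$. In
particular, the Fr\'echet, limiting, and Clarke subdifferentials of $f$ agree.
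Their elements are the vectors $\frac12(\bS+\bS^{\T})\bu$ with
$\bS\in\Sign(\bu\bu^{\T}-\us\us^{\T})$. This set of matrices is convex and
closed under transposition, so
\begin{equation}\label{eq:subdiff}
    \partial f(\bu)=\left\{\bZ\bu:\bZ=\bZ^{\T},\
    z_{ij}\in\Sign(u_iu_j-u_i^\star u_j^\star)\text{ for all }i,j\right\}.
\end{equation}

\begin{definition}[{cf.~\cite[Definition~13.3]{RW} and
\cite[Definitions~2.2 and~2.3]{GS}}]\label{def:stationary}
A point $\bu$ is \emph{stationary} if $\bzero\in\partial f(\bu)$. It is
\emph{second-order stationary} if, in addition, the second subderivative
\[
    d^2f(\bu;\bzero)(\bw):=\liminf_{t\searrow0,\ \bw'\to\bw}
    \frac{f(\bu+t\bw')-f(\bu)}{\frac12t^2}
\]
is nonnegative for every $\bw\in\R^n$.
\end{definition}

\section{Landscape of the factorization problem}\label{sec:main}
Let $\us\in\R^n$ be arbitrary. Fix $\bs\in\{\pm1\}^n$ with
$s_iu_i^\star=|u_i^\star|$ for all $i$, and define the box
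\[
    \bbB:=\{\bx\in\R^n:|x_i|\le|u_i^\star|\text{ for all }i\}.
\]
For $\bx\in\bbB$ we have
$-s_is_j(x_ix_j-u_i^\star u_j^\star)=|u_i^\star u_j^\star|-s_is_jx_ix_j\ge0$.
In other words,
\begin{equation}\label{eq:box}
    -s_is_j\in\Sign(x_ix_j-u_i^\star u_j^\star),
    \quad\text{for all $\bx\in\bbB$ and all $i,j$}.
\end{equation}

\subsection{A characterization of the stationary points by two row sums}

\begin{theorem}\label{thm:stationary}
The set of stationary points of $f$ is
$\{\bu\in\bbB:\bs^{\T}\bu=0\}\cup\{\pm\us\}$.
\end{theorem}

The points of $\bbB$ vanish wherever $\us$ does. Hence this set does not depend
on the choice of $\bs$, and it is the set in~\cite[Theorem~3.1]{GS}.

\begin{proof}
The listed points are stationary by~\eqref{eq:subdiff}: take $\bZ=\bzero$ at
$\pm\us$, and $\bZ=-\bs\bs^{\T}$ at the others, as~\eqref{eq:box} allows.

Conversely, let $\bu\ne\pm\us$ be stationary, and take $\bZ$ as
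in~\eqref{eq:subdiff} with $\bZ\bu=\bzero$. Put $\sigma:=\bs^{\T}\bu$ and
$\by:=-\bZ\us$. Since $\sum_jz_{ij}u_j=0$, we have for every $i$ that
\begin{align}
    u_i^\star y_i&=\sum_{j=1}^n z_{ij}(u_iu_j-u_i^\star u_j^\star)
        =\|u_i\bu-u_i^\star\us\|_1,\label{eq:row1}\\
    \sigma s_iu_i&=\sum_{j=1}^n(z_{ij}+s_is_j)\,u_iu_j
        \ge(z_{ii}+1)\,u_i^2\ge0.\label{eq:row2}
\end{align}
Here every summand in~\eqref{eq:row2} is nonnegative by~\eqref{eq:monotone},
because $z_{ij}\in\Sign(u_iu_j-u_i^\star u_j^\star)$ and
$-s_is_j\in\Sign(-u_i^\star u_j^\star)$.

For $i\in\supp(\bu)$, the norm in~\eqref{eq:row1} is positive. Otherwise
$u_i\bu=u_i^\star\us$, whose $i$-th coordinate gives $u_i^\star=\pm u_i$, and
then $\bu=\pm\us$. Thus $s_iy_i>0$ on $\supp(\bu)$. By the symmetry of $\bZ$,
\begin{equation}\label{eq:orthogonal}
    \sum_{i\in\supp(\bu)}(s_iy_i)(\sigma s_iu_i)
    =\sigma\,\by^{\T}\bu=-\sigma\,\us^{\T}\bZ\bu=0.
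\end{equation}
If $\sigma$ were nonzero, this sum would be nonempty and, by~\eqref{eq:row2},
all its terms would be positive. So $\sigma=0$. Now~\eqref{eq:row2} gives
$z_{ii}=-1$, and hence $u_i^2\le(u_i^\star)^2$, for every $i\in\supp(\bu)$.
Therefore $\bu\in\bbB$.
\end{proof}

\subsection{Negative curvature at the spurious stationary points}
It remains to move from a spurious stationary point towards a ground-truth.
The segment stays in the box, where~\eqref{eq:box} removes the absolute values
from $f$.

\begin{theorem}\label{thm:curvature}
If $\bu$ is a spurious stationary point of $f$ and $\bw=\pm\us-\bu$, then
\[
    d^2f(\bu;\bzero)(\bw)=-\|\us\|_1^2<0.
\]
\end{theorem}

\begin{proof}
For every $\bx\in\R^n$,
\[
    f(\bx)\ge\frac12\sum_{i,j=1}^n(-s_is_j)(x_ix_j-u_i^\star u_j^\star)
    =\frac12\|\us\|_1^2-\frac12(\bs^{\T}\bx)^2,
\]
with equality on $\bbB$ by~\eqref{eq:box}. Theorem~\ref{thm:stationary} gives
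$\bu\in\bbB$ and $\bs^{\T}\bu=0$. Consequently,
\[
    \frac{f(\bu+t\bw')-f(\bu)}{\frac12t^2}\ge-(\bs^{\T}\bw')^2,
    \quad\text{for all $t>0$ and $\bw'\in\R^n$}.
\]
Equality holds when $\bw'=\bw$ and $t\le1$, since the convex set $\bbB$
contains $\bu$ and $\bu+\bw=\pm\us$. The lower limit is therefore
$-(\bs^{\T}\bw)^2=-\|\us\|_1^2$. Finally, $\us\ne\bzero$, because $\bbB$
contains the point $\bu\ne\us$.
\end{proof}

\begin{corollary}\label{cor:main}
For every $\us\in\R^n$, each second-order stationary point of $f$, and in
particular each local minimizer, is one of the global minimizers $\pm\us$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:curvature}, a second-order stationary point is not
spurious. At a local minimizer, $\bzero$ is a Fr\'echet subgradient and the
quotient in Definition~\ref{def:stationary} is nonnegative whenever $t\bw'$ is
small, so the point is second-order stationary.
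\end{proof}

\section{Revisiting the earlier proofs}\label{sec:revisit}
The equation $\bZ\bu=\bzero$ invites a row-by-row analysis. Such an analysis
cannot prove Theorem~\ref{thm:stationary} on its own, as the following instance
of a configuration met in both~\cite{GS} and~\cite{JL25} shows.

\begin{example}\label{ex:symmetry}
Let $\us=(1,4)^{\T}$ and $\bu=(2,2)^{\T}\notin\bbB$. Then
\[
    \bu\bu^{\T}-\us\us^{\T}=\begin{pmatrix}3&0\\0&-12\end{pmatrix}
    \quad\text{and}\quad
    \bZ:=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}
    \in\Sign(\bu\bu^{\T}-\us\us^{\T}).
\]
We have $\bZ\bu=\bzero$, so $\bZ$ meets every requirement except symmetry.
\end{example}

Both earlier proofs first narrow down the possible configurations and only
then bring in symmetry. In~\cite[Lemma~1]{JL25}, the zero coordinates of $\us$
are set aside, the ratios $u_i/u_i^\star$ are sorted, and three possible shapes
of the step function at one of its roots are examined. What survives is the
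situation of Example~\ref{ex:symmetry}, in which the ratios take just two
values $\mu$ and $1/\mu$. A test vector built for this situation excludes it.
A further comparison of roots and jumps in~\cite[Lemma~2]{JL25} then gives the
box constraints.

Our inequality~\eqref{eq:row2} is a termwise form of the monotonicity of that
step function, used between $0$ and one root. The new ingredient
is~\eqref{eq:row1}. It lets symmetry act, through~\eqref{eq:orthogonal}, on an
arbitrary spurious stationary point, so there are no configurations to narrow
down. Since we never divide by $u_i^\star$, zero coordinates need no separate
treatment either.

At second order, \cite[Lemma~3]{JL25} gives the upper bound in
Theorem~\ref{thm:curvature}, which suffices for Corollary~\ref{cor:main}. The
equality is obtained in~\cite{GS} from the critical cone and a formula for the
second subderivative of a maximum of smooth functions. Both tools are
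unnecessary here, because the quadratic that equals $f$ on the box lies below
$f$ everywhere.

\section{Concluding remarks}\label{sec:conclusion}
The stationary points of~\eqref{eq:problem} are determined by the row
sums~\eqref{eq:row1} and~\eqref{eq:row2} together with the orthogonality of
$\bZ\us$ and $\bu$, and a single quadratic minorant gives the negative
curvature. The argument relies on the target matrix being exactly
$\us\us^{\T}$: the first sum uses that its entries factor, and the second that
its signs do. We have not addressed whether similar identities are available
for corrupted data or for higher rank.

\end{document}
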